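# THE OPTIMAL COVERAGE ERROR FOR THE LENGTH OF THE SHORTH IN REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurate a confidence bound for the length of the $\eta$-shorth of a regression function can be. The function ranges over a $\beta$-Hölder neighbourhood, $\beta\ge1$, of a smooth function with a unique nondegenerate shorth. For Gaussian errors with known variance, the smallest worst-case coverage error of one-sided bounds that converge at the $n^{1/2}$-rate, randomization being allowed, has exact order
$$\rho_n=n^{-\frac{2\beta^2-1}{4\beta+2}}(\log n)^{-\frac{(\beta+1)^2}{2\beta+1}}.$$
For two-sided intervals that agree to first order with the usual ones, it is $\rho_n^2$. When $\beta<(1+\sqrt5)/2$, no such one-sided bound, bootstrap or not, reaches the classical order $n^{-1/2}$, and $\rho_n$ remains the optimal order for sub-Gaussian errors of unknown law.

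**Mathematics Subject Classification.** 62G08, 62G09, 62G15, 62C20.

**Keywords and phrases.** Bootstrap, coverage error, minimax lower bound, shorth.

## 1. Introduction

The starting point of this paper is a finding of Durot and Thiébot [4]. In order to describe a daily peak of pollution, they estimated the centre and the length of the shorth of a regression function, and proved that a bootstrap is consistent for both. The length looks like the easier parameter, since its estimator is asymptotically Gaussian at the $n^{1/2}$-rate. Yet in their simulations all the methods worked for the centre and none worked for the length. One may then ask how much accuracy a better method could bring.

For i.i.d. data, the shorth goes back to Andrews *et al.* [1]. Grübel [5] obtained the Gaussian limit of its length, Kim and Pollard [11] the cube root limit of its centre, and Radchenko [13] treated the two jointly. These are first-order results. For smooth functions of a mean, it is classical that one-sided normal bounds have coverage error $O(n^{-1/2})$, that the studentized bootstrap has error $O(n^{-1})$, and that iterating the bootstrap gives any power of $n$, see Hall [6]. Worst-case coverage error was studied by Hall and Jing [7] for a mean, and by Calonico *et al.* [3] within a class of local polynomial intervals for a regression function at a point. Hirano and Porter [9] showed that locally quantile-unbiased estimators do not exist for nondifferentiable functionals. The length of the shorth is differentiable, so their result does not apply, and we know of no earlier lower bound for its coverage error.

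We consider the model of [4],
$$y_i=f(t_i)+\varepsilon_i,\qquad t_i=i/n,\quad 1\le i\le n,\tag{1.1}$$
where $f>0$ and the $\varepsilon_i$'s are i.i.d. with mean zero and variance $\sigma^2$. For a fixed $\eta\in(0,1)$, the shorth $[\mu(f)-r(f),\mu(f)+r(f)]$ is the shortest interval that carries a fraction $\eta$ of $\int_0^1f$. It is assumed in [4] that $f'$ is Hölderian, that is, $f$ has some smoothness $\beta>1$. For $\beta\ge1$ we set
$$h=\Big(\frac{\log n}{n}\Big)^{1/(2\beta+1)},\qquad \delta=\frac{h^\beta}{\log n},\qquad \rho_n=\sqrt n\,\delta^{\beta+1}.\tag{1.2}$$
Thus $\rho_n$ equals $n^{-1/6}(\log n)^{-4/3}$ for $\beta=1$ and $n^{-7/10}(\log n)^{-9/5}$ for $\beta=2$.

We prove that, with Gaussian errors, every $n^{1/2}$-consistent confidence bound for $r(f)$ has worst-case coverage error at least of order $\rho_n$ over a $\beta$-Hölder neighbourhood of any smooth function with a unique nondegenerate shorth. Two-sided intervals equivalent to those of [4] have error at least of order $\rho_n^2$. Any faster rate already fails at a fixed regression function. We then build randomized bounds that attain both rates for every $\beta\ge1$ if the errors are Gaussian with known variance. They attain $\rho_n$ for $\beta<(1+\sqrt5)/2$ if the errors are only sub-Gaussian. These results are asymptotic, and we do not claim that they account for the figures obtained in [4] at $n=100$.

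The reason for the lower bound is as follows. When $f$ is raised by $s$ near an endpoint of the shorth, $r(f)$ may oscillate in $s$ with period of order $\delta$ and amplitude of order $\delta^{\beta+1}$. The probability of an event is an entire function of $s$ and cannot follow such oscillations.

Several of our tools come from the estimation of the $L_1$-norm by Lepski *et al.* [12], Cai and Low [2] and Han *et al.* [8]: priors with matching moments, and unbiased estimation of an analytic approximation of $|x|$. The estimators in [8, 12] smooth $f$ at a single bandwidth. We need a much smaller bias, and obtain it by an extrapolation across bandwidths.

The paper has three more sections. The results are stated in Section 2, the optimal bounds are constructed in Section 3, and the proofs are given in Section 4.

## 2. Statement of the main results

### 2.1. The functions and the procedures

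For $r\le\mu\le1-r$ let
$$H_f(\mu,r)=\int_{\mu-r}^{\mu+r}f-\eta\int_0^1f,\qquad \Gamma_f(r)=\max_\mu H_f(\mu,r).$$
Then $r(f)$ is the zero of the increasing function $\Gamma_f$. We call $f$ *regular* if it is positive and $C^1$, its shorth is unique and lies in $(0,1)$, and $f'(\mu(f)-r(f))>f'(\mu(f)+r(f))$.

With $k=\lceil\beta\rceil-1$, let
$$\|g\|_{(\beta)}=\sum_{j\le k}\|g^{(j)}\|_\infty+\sup_{s\ne t}\frac{|g^{(k)}(s)-g^{(k)}(t)|}{|s-t|^{\beta-k}}.$$
We fix a regular $C^\infty$ function $f_0$ and consider
$$\mathcal F=\{f\in C^1[0,1]:\ \|f-f_0\|_{(1)}\le L_0,\ \|f-f_0\|_{(\beta)}\le L\}.$$
Here $L>0$ is arbitrary and $L_0>0$ is small enough for Lemma 4.1 to hold. Every $f\in\mathcal F$ is then regular.

Set $\lambda_f=2f(\mu(f)+r(f))$, $a_i^f=\mathbb 1\{|t_i-\mu(f)|\le r(f)\}-\eta$ and
$$Z_n(f)=-\frac1{\lambda_f\sqrt n}\sum_ia_i^f\,(y_i-f(t_i)),\qquad C_f=\frac{\sigma}{\lambda_f}\sqrt{\eta^2+2r(f)(1-2\eta)}.$$
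For a regular $f$ with Hölderian derivative and errors with a moment of order $p>3$, the estimator $r_n$ of [4] satisfies $\sqrt n(r_n-r(f))=Z_n(f)+o_{\mathbb P}(1)$, with limit law $\mathcal N(0,C_f^2)$, see [4, Th. 2.1 and Sect. 5.5].

Fix $\alpha\in(0,1)$ and let $\Phi$ be the standard Gaussian distribution function. A bound $U_n$ is *root-$n$ at $f$* if $\sqrt n(U_n-r(f))=O_{\mathbb P_f}(1)$. An interval $[U_n^-,U_n^+]$ is *of Wald type at $f$* if
$$\sqrt n(U_n^\pm-r(f))=Z_n(f)\pm\Phi^{-1}(1-\alpha/2)\,C_f+o_{\mathbb P_f}(1).$$
The plug-in and bootstrap procedures of [4] have these properties under the conditions given there, if the number of resamples tends to infinity. Some restriction of this kind is needed, because the bound that equals $1/2$ with probability $1-\alpha$ and $0$ otherwise has exact coverage.

For $\mathcal C_n=(-\infty,U_n]$ or $\mathcal C_n=[U_n^-,U_n^+]$, the coverage error is
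$$e_n(f)=\big|\mathbb P_f(r(f)\in\mathcal C_n)-(1-\alpha)\big|.$$

### 2.2. Lower bounds

In this subsection the procedures may be randomized and may depend on $\sigma$ and $\mathcal F$.

**Theorem 2.1.** *Assume model (1.1) with $\mathcal N(0,\sigma^2)$ errors, $\sigma>0$, and let $\beta\ge1$.*

*(i) If $U_n$ is root-$n$ at $f_0$, then $\liminf_n\rho_n^{-1}\sup_{f\in\mathcal F}e_n(f)>0$.*

*(ii) If $[U_n^-,U_n^+]$ is of Wald type at $f_0$, then $\liminf_n\rho_n^{-2}\sup_{f\in\mathcal F}e_n(f)>0$.*

The results of [4] concern a fixed $f$, so one might hope that the obstruction is due to uniformity. It is not. Let $\mathcal R_\beta$ be the set of regular functions in the closure of $C^\infty[0,1]$ for $\|\cdot\|_{(\beta)}$. By Lemma 4.1, it is an open subset of a Banach space.

**Corollary 2.2.** *Assume Gaussian errors. If $U_n$ is root-$n$ at every regular $C^\infty$ function and $0<\epsilon_n=o(\rho_n)$, then*
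$$\limsup_n e_n(f)/\epsilon_n=\infty$$
*for all $f$ in a dense $G_\delta$ subset of $\mathcal R_\beta$. The same holds with $\epsilon_n=o(\rho_n^2)$ for intervals that are of Wald type at every regular $C^\infty$ function.*

Take $\beta$ close to $1$. For every such bound and every $b>1/6$, there is then a fixed $f$ that satisfies all the assumptions of [4] and for which $e_n(f)$ is not $O(n^{-b})$. For two-sided intervals this holds for every $b>1/3$.

### 2.3. Sharpness of the lower bounds

We use the following condition on the errors, where $A>0$ is given.

$\mathcal E$: $\ \sigma^2\ge1/A$ and $\mathbb E\exp(x\varepsilon_1)\le\exp(Ax^2)$ for all real $x$.

**Theorem 2.3.** *Let $\beta\ge1$, $0<\gamma\le1/64$ and $\omega_n=n^{-1/2+3\gamma}$. There are randomized statistics $U_n(z)$, nondecreasing in $z\in\mathbb R$ and built with knowledge of $\mathcal F$, $A$ and $\gamma$ only, with the following properties. For each $z$, uniformly over $f\in\mathcal F$ and over error laws that satisfy $\mathcal E$,*
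$$\sqrt n(U_n(z)-r(f))=Z_n(f)+zC_f+o_{\mathbb P}(1),\tag{2.1}$$
$$\mathbb P_f\big(r(f)\le U_n(z)\big)=\Phi(z)+O(\rho_n+\omega_n),\tag{2.2}$$
$$\mathbb P_f\big(U_n(-z)\le r(f)\le U_n(z)\big)=2\Phi(z)-1+O(\rho_n^2+\omega_n)\quad(z>0).\tag{2.3}$$
*If the errors are Gaussian with known variance, the same holds with $\omega_n=0$.*

Both parts of Theorem 2.1 are thus sharp for every $\beta\ge1$, logarithms included. For unknown laws in $\mathcal E$, with $A$ large enough to admit a Gaussian law, we may take $\gamma$ small. The optimal one-sided rate is then $\rho_n$ whenever $(2\beta^2-1)/(4\beta+2)<1/2$, that is, for $\beta<(1+\sqrt5)/2$. The optimal two-sided rate is $\rho_n^2$ for $\beta<(1+\sqrt{13})/4$. We do not determine the rates for unknown laws beyond these ranges. The construction is meant as a benchmark rather than as a practical method.

## 3. How to attain the bounds

Given a pilot estimator $\hat\mu$, we write
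$$\Gamma_f(r)=H_f(\hat\mu,r)+\Delta(r).$$
The first term is linear in $f$. We estimate the small gap $\Delta(r)$ with very little bias, make the error of this estimator imitate a Gaussian variable of known variance, and invert the resulting pivot.

### 3.1. Pilot estimators and sample splitting

The *cells of level $j$* are the dyadic intervals of length $2^{-j}$. For an index set $S$ and $x\in\mathbb R^n$, let $\Pi_j^Sx$ be given on each cell by the least squares polynomial of degree $k$ fitted to those points $(t_i,x_i)$, $i\in S$, for which $t_i$ lies in the cell. We extend $\Pi^S_j$ linearly to $\mathbb C^n$ and identify functions with their vectors of values at the $t_i$'s. Choose integers $j_0,j_1,D$ with
$$2^{-j_0}\asymp h,\qquad 2^{-j_1}\asymp n^{-3/4},\qquad 2^{-D}\asymp h^{\beta-1+5\gamma},$$
and set
$$w=h^{\beta-\gamma},\qquad\varsigma=h^{\beta+3/4},\qquad q=\lceil10\beta(\beta+1)\rceil.$$

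The pilot sample $S_0$ consists of the multiples of $\lceil\log n\rceil$. With $I$ and $J$ as in Lemma 4.1, we compute from it three estimators.

- $\hat r$ is the estimator of [4], projected on $J$. It is defined by $\inf\{r:\sup_\mu[\tilde F(\mu+r)-\tilde F(\mu-r)]\ge\eta\tilde F(1)\}$, where $\tilde F(t)=n^{-1}\lceil\log n\rceil\sum_{i\in S_0,\,t_i\le t}y_i$.
- $\hat\mu$ minimizes $|\tilde f(\mu+\hat r)-\tilde f(\mu-\hat r)|$ over the design points in $I$, where $\tilde f=\Pi_{j_0}^{S_0}y$.
- $\hat\sigma^2$ is half the mean squared difference over disjoint pairs of consecutive pilot observations. In the Gaussian case with known variance, we take $\hat\sigma=\sigma$ instead.

Let $\mathcal Z$ be the union of the cells of level $j_0$ that come within $2w$ of $\hat\mu-\hat r$ or $\hat\mu+\hat r$. Deal the indices $i\notin S_0$ with $t_i\in\mathcal Z$ cyclically into $(k+2)q+1$ groups. All but the last are denoted by $S_{l,\nu}$, $1\le l\le k+2$, $1\le\nu\le q$. The last group and all the unused indices form the main sample $S_*$.

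Finally, let $\hat r_1,\dots,\hat r_{k+2}$ be equi-spaced nodes running from $\hat r-\delta$ to $\hat r+\delta$, and let $\Lambda_l$ be the associated Lagrange polynomials.

### 3.2. Estimation of the gap

Let $K$ be an even real Schwartz function whose Fourier transform vanishes outside $[-1,1]$ and equals $1$ near $0$. For a small constant $\kappa>0$, define the entire functions
$$\psi_1=(\,\cdot\,)_+*K,\qquad\psi(x)=(\delta/\kappa)\,\psi_1(\kappa x/\delta).$$
Fix $r=\hat r_l$ and $S=S_{l,\nu}$. For $|\mu-\hat\mu|\le w$, $x\in\mathbb C^n$ and $\zeta\in\mathbb C$, let
$$g_j=\operatorname{sgn}(\mu-\hat\mu)\big\{\Pi^S_{j_0+j}x(\mu+r)-\Pi^S_{j_0+j}x(\mu-r)\big\},\qquad G_\mu(\zeta;x)=g_0+\sum_{j=1}^D(g_j-g_{j-1})\zeta^j.$$
So $G_\mu$ passes from the coarsest fit at $\zeta=0$ to the finest at $\zeta=1$. For an entire function $\varphi$ of $\zeta$, let $\mathcal T\varphi$ be the sum of its Taylor coefficients at $0$ of orders $0,\dots,D$. With $\varepsilon'$ an independent standard Gaussian vector, set
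$$\hat\Delta_{l,\nu}=\operatorname{Re}\int_{|\mu-\hat\mu|\le w}\mathcal T\big[\psi\big(G_\mu(\,\cdot\,;y+\mathrm i\hat\sigma\varepsilon')\big)\big]\,\mathrm d\mu.$$
Adding imaginary noise to remove a bias is a known device, see Stefanski [14] and [12].

**Proposition 3.1.** *Under the assumptions of Theorem 2.3, with probability $1-O(n^{-\beta})$,*
$$|\hat r-r(f)|+|\hat\sigma^2-\sigma^2|\le n^{-1/2}\log^2n,\qquad|\hat\mu-\mu(f)|\le h^\beta\log^2n.\tag{3.1}$$
*If $\kappa$ is small enough then, conditionally on any pilot sample that satisfies (3.1),*
$$\sqrt n\,\big|\mathbb E\hat\Delta_{l,\nu}-\Delta(\hat r_l)\big|\le C(\rho_n+\omega_n),\qquad\|\hat\Delta_{l,\nu}\|_{L^{4q}}\le Ch^{1/8}\varsigma.\tag{3.2}$$

### 3.3. The confidence bounds

Let $N$ be a standard Gaussian variable. Let $x_0,\dots,x_q$ be the nodes of the Gauss–Hermite quadrature for its law, and $\ell_0,\dots,\ell_q$ their Lagrange polynomials. The polynomials $P_j(\theta)=\mathbb E\,\ell_j(\theta+N)$ sum to one, and the quadrature weights $P_j(0)$ are positive.

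Given $X=(X_1,\dots,X_q)$, obtain $\hat P_j$ from $P_j$ by replacing each power $\theta^b$ with the average of the products of $b$ distinct coordinates of $X$. If all the $\hat P_j$'s are nonnegative, draw $V(X)=x_j$ with probability $\hat P_j$. Otherwise set $V(X)=0$. Sampling from unbiased estimates of probabilities is the idea behind Bernoulli factories, see Keane and O'Brien [10].

With independent draws, let $V_l=V(\hat\Delta_{l,1}/\varsigma,\dots,\hat\Delta_{l,q}/\varsigma)$. Define $B_l$ and the weights $a_{il}$ by
$$B_l=\int_0^1\big(\mathbb 1\{|t-\hat\mu|\le\hat r_l\}-\eta\big)\,\Pi_{j_1}^{S_*}y(t)\,\mathrm dt=\frac1n\sum_ia_{il}\,y_i.$$
With $a_i(r)=\sum_l\Lambda_l(r)a_{il}$, set
$$\hat\Gamma(r)=\sum_l\Lambda_l(r)(B_l+\varsigma V_l),\qquad\hat v(r)=\frac{\hat\sigma^2}n\sum_ia_i(r)^2+n\varsigma^2\sum_l\Lambda_l(r)^2.$$
Our confidence bound is
$$U_n(z)=\sup\big\{r\in[\hat r-\delta,\hat r+\delta]:\ \sqrt n\,\hat\Gamma(r)\le z\sqrt{\hat v(r)}\big\},$$
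with $\sup\emptyset=\hat r-\delta$.

## 4. Proofs

Throughout, $n$ is large and $c,C$ denote positive constants that may change from line to line. We often use $1/(nh)=\delta^2\log n$ and $n^{-\beta}=o(\rho_n^2)$. We write $\mu_0=\mu(f_0)$ and $r_0=r(f_0)$.

### 4.1. Some preliminary results

Lemma 4.1 describes the shorth near $f_0$. Lemma 4.2 serves for the lower bounds, and Lemmas 4.3 and 4.4 for the upper bounds.

**Lemma 4.1.** *There are $L_0,c>0$ and compact intervals $I,J$, centred at $\mu_0,r_0$ and with $I\pm J\subset(0,1)$, such that the following holds for all $r\in J$ and all $f\in C^1$ with $\|f-f_0\|_{(1)}\le L_0$.*

*(a) The function $g_{f,r}(\mu)=f(\mu+r)-f(\mu-r)$ has derivative at most $-c$ on $I$. It has a zero $\mu_f(r)$ in the middle half of $I$, which is the unique maximizer of $H_f(\cdot,r)$.*

*(b) $f$ is regular, $f\ge c$, and $r(f)$ lies in the middle half of $J$.*

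*(c) $\Gamma_f'(r)=2f(\mu_f(r)+r)$. On $J$, the norms $\|\mu_f\|_{(\beta)}$ and $\|\Gamma_f\|_{(\beta+1)}$ are bounded uniformly over $\mathcal F$.*

*Proof.* We have $\partial_\mu H_f=g_{f,r}$ and $g'_{f_0,r_0}(\mu_0)<0$, so the bound on the derivative holds if $I$, $J$ and $L_0$ are small. The only maximizer of $H_{f_0}(\cdot,r_0)$ is $\mu_0$. By continuity and compactness, all the maximizers of $H_f(\cdot,r)$ lie in the middle half of $I$ after we shrink $J$ and $L_0$. This gives (a). Since $|\Gamma_f-\Gamma_{f_0}|\le L_0$, shrinking $L_0$ again gives (b). The implicit function theorem gives the smoothness of $\mu_f$, and (c) follows by differentiating $H_f(\mu_f(r),r)$. □

**Lemma 4.2.** *Let $m\ge1$, $d>0$, $s_j=(j-m/2)d$ and $b_j=2^{-m}\binom mj$, $0\le j\le m$. If $G$ is entire and $\zeta\in\{-1,\mathrm i,-\mathrm i\}$, then*
$$\Big|\sum_jb_j\zeta^jG(s_j)\Big|\le0.81^m\sup_{|s|\le6md}|G(s)|.$$

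*Proof.* Let $B$ be the supremum and $\nabla$ the forward difference with step $d$. By Cauchy's inequality on discs of radius $5md$, for $l\le m$,
$$|\nabla^lG(s_0)|\le d^l\sup_{[s_0,s_m]}|G^{(l)}|\le B\,l!\,(5m)^{-l}\le B\,5^{-l}.$$
The sum equals $\big(\frac{1+\zeta}2+\frac\zeta2\nabla\big)^mG(s_0)$, so its modulus is at most $B(2^{-1/2}+0.1)^m$. □

**Lemma 4.3.** *Assume that $n2^{-j}\to\infty$ and that $S$ contains at least a fixed fraction of the design points of a cell of level $j$. On this cell $\Pi_j^Sx(t)=\sum_iw_i(t)x_i$, where the sum is over the points of $S$ in the cell, and*
$$|w_i(t)|\le C2^j/n,\qquad|\Pi_j^Sf-f|\le C2^{-j\beta}\|f\|_{(\beta)}.$$
*If the fraction tends to one, the integral of $nw_i$ over the cell tends to one uniformly in $i$.*

*Proof.* Rescale the cell to $[0,1]$. A polynomial of degree $k$ with supremum norm one is smaller than $c$ in modulus only on at most $k$ intervals, whose total length tends to zero with $c$, uniformly in the polynomial. The normalized Gram matrix therefore has a bounded inverse, which bounds $w_i$. The bias bound follows since $\Pi_j^S$ reproduces polynomials of degree $k$. If the fraction tends to one, the Gram matrix tends to that of Lebesgue measure, whose projection kernel integrates to one. □

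**Lemma 4.4.** *Let $X_1,\dots,X_q$ be independent with $\|X_\nu\|_{L^{4q}}\le\epsilon\le1$. Let $\theta$ be the average of their means and $\vartheta=\max_\nu|\mathbb EX_\nu-\theta|$. If $|a|\le1$ and the derivatives of $\varphi$ of orders $1,\dots,q+1$ are bounded by one, then*
$$\big|\mathbb E\varphi(aV(X))-\mathbb E\varphi(a(\theta+N))\big|\le C_q\big(\epsilon^{2q}+a^2\vartheta^2+|a|^{q+1}\big).$$

*Proof.* All the $\hat P_j$'s are positive when $\max_\nu|X_\nu|\le c$, and this fails with probability $O(\epsilon^{4q})$. By independence $\mathbb E\hat P_j^2\le C$. The Cauchy–Schwarz inequality thus gives, for $1\le l\le q$,
$$\mathbb EV(X)^l=\sum_jx_j^l\,\mathbb E\hat P_j+O(\epsilon^{2q}).$$
As polynomials in $\theta$, $\sum_jx_j^lP_j(\theta)=\mathbb E(\theta+N)^l$. So the last sum is $\mathbb E(\theta+N)^l$ with each $\theta^b$ replaced by $M_b$, the average of the products of $b$ distinct means.

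We have $M_1=\theta$. For $b\ge2$ we have $M_b=\theta^b+O(\vartheta^2)$, because the deviations $\mathbb EX_\nu-\theta$ sum to zero. Since $V$ is bounded, a Taylor expansion of $\varphi$ of order $q$ at $0$ completes the proof. □

### 4.2. Proof of Theorem 2.1

The laws $\mathbb P_f$ are mutually equivalent, so the atoms of the endpoints of $\mathcal C_n$ form a countable set $\mathcal A_n$ that does not depend on $f$. Let $e_n^*$ be the supremum of $e_n(f)$ over the $C^\infty$ functions $f\in\mathcal F$ with $r(f)\notin\mathcal A_n$. We prove the theorem for $e_n^*$.

*Step 1: a family of functions with the same length.* Write $a=\mu_0-r_0$ and $\lambda=\lambda_{f_0}$. Let $v$ be an even $C^\infty$ function supported in $[-1,1]$, with $v=1$ on $[-1/2,1/2]$ and $\int v=0$. Set $v_h=v((\cdot-a)/h)$. Let $u$ be a $C^\infty$ function supported in $(0,\min(I-J))$ with $\eta\int u=\lambda$.

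For a small constant $\kappa_0>0$, use the notation of Lemma 4.2 with
$$m=\lceil12\beta\log n\rceil,\qquad d=\kappa_0\delta,$$
so that $md\le C\kappa_0h^\beta$. Let $r_t=r_0+t/\sqrt n$ for $|t|\le M$, where $M$ will be fixed after $\kappa_0$.

Let $\mu(r,s)$ be the solution of $g_{f_0,r}(\mu)=s$ near $\mu_0$, and set
$$\theta(r,s)=\lambda^{-1}\big\{H_{f_0}(\mu(r,s),r)+s\,(a+r-\mu(r,s))\big\}.$$
Both functions are $C^\infty$ near $(r_0,0)$ and do not depend on $n$. Differentiating gives
$$\theta(r,s)=r-r_0+O\big((r-r_0)^2+s^2\big).\tag{4.1}$$
If $\kappa_0$ is small, the points $a_j=\mu(r_t,s_j)-r_t$ lie within $h/4$ of $a$, where $v_h=1$. They are also $2c_0d$-separated for some $c_0>0$. With $c_j=\cos(\pi j/2)$ for $0\le j\le m$ and $\tau=\kappa_0d^{\beta+1}$, define a ripple of half-width $d'$, equal to half this separation:
$$W(x)=\lambda\tau\sum_j\cos(\pi j/2)\,v\big((x-a_j)/d'\big),\qquad d'\asymp d.$$
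Then $W(a_j)=\lambda\tau c_j$ and $W'(a_j)=0$. From now on, $c_j$ always denotes $\cos(\pi j/2)$. Let
$$f_{j,t}=f_0+s_jv_h+\theta(r_t,s_j)u,\qquad\tilde f_{j,t}=f_{j,t}-W'+\tau c_ju.$$

The norms $\|\cdot\|_{(\beta)}$ and $\|\cdot\|_{(1)}$ of $s_jv_h$ and of $W'$ are at most $C\kappa_0$, and the coefficients of $u$ tend to zero. So both functions belong to $\mathcal F$ if $\kappa_0$ is small.

For either function, $g_{f,r_t}$ vanishes at $\mu(r_t,s_j)$, which is therefore the maximizer of $H_f(\cdot,r_t)$ by Lemma 4.1. At this point, the contributions of $v_h$, $u$ and $-W'$ to $H_f$ are $a-a_j$, $-\lambda$ and $W(a_j)$. Hence $\Gamma_f(r_t)=0$ in both cases, that is,
$$r(f_{j,t})=r(\tilde f_{j,t})=r_t,\qquad0\le j\le m.\tag{4.2}$$

*Step 2: probabilities do not oscillate in $j$.* Let $|x|_n^2=\sigma^{-2}\sum_ix_i^2$, and let $p_t(x)$ be the probability that $r_t\in\mathcal C_n$ when $y$ has mean $x$. The formula for the Gaussian density extends $p_t$ to an entire function on $\mathbb C^n$ with $|p_t(x)|\le\exp(|\operatorname{Im}x|_n^2/2)$.

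Let $\partial$ denote the derivative in the direction $u_n=u/\sqrt n$, and note that $|u_n|_n\le C$. By Cauchy's inequality, for $l\le3$,
$$|\partial^lp_t(x)|\le C\exp(|\operatorname{Im}x|_n^2)\ \text{ on }\mathbb C^n,\qquad|\partial^lp_t(x)-\partial^lp_t(x')|\le C|x-x'|_n\ \text{ on }\mathbb R^n.\tag{4.3}$$
Let $\tilde\theta$ be the Taylor polynomial of $\theta(r_t,\cdot)$ at $0$, of a fixed degree so large that $\sqrt n\,|\tilde\theta(s_j)-\theta(r_t,s_j)|\le n^{-\beta}$ for all $j$. For complex $|s|\le6md$, (4.1) gives
$$\big|\operatorname{Im}(sv_h+\tilde\theta(s)u)\big|_n\le Cmd\sqrt{nh}+O\big(md+\sqrt n(md)^2\big)\le C\kappa_0\sqrt m+o(1).$$
If $\kappa_0$ is small, the function $G(s)=\partial^lp_t(f_0-W'+sv_h+\tilde\theta(s)u)$ is thus bounded by $C\,1.1^m$ on this disc. This fixes $\kappa_0$. Since $0.9^m\le n^{-\beta}$, Lemma 4.2 and (4.3) yield
$$\sum_jb_j\zeta^j\,\partial^lp_t(f_{j,t}-W')=O(n^{-\beta}),\qquad\zeta\in\{-1,\pm\mathrm i\},\quad l\le2.\tag{4.4}$$
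The same bound holds for $\sum_jb_j\zeta^j$.

*Step 3: accurate coverage forces a flat power function.* Let $r_t\notin\mathcal A_n$ and $\bar\tau=\tau\sqrt n\asymp\rho_n$. By (4.2), $p_t(\tilde f_{j,t})$ is within $e_n^*$ of $1-\alpha$. Moreover,
$$p_t(\tilde f_{j,t})=\Big(p_t+\bar\tau c_j\,\partial p_t+\tfrac12\bar\tau^2c_j^2\,\partial^2p_t\Big)(f_{j,t}-W')+O(\bar\tau^3).$$
We sum this identity first with weights $b_jc_j$ and then with weights $b_j(-1)^j$. We have $c_j=\operatorname{Re}\mathrm i^j=(-1)^jc_j$ and $c_j^2=(-1)^jc_j^2=(1+(-1)^j)/2$. So (4.4) gives, for $l=1,2$,
$$\bar\tau^l\,\Big|\sum_jb_j\,\partial^lp_t(f_{j,t}-W')\Big|\le4e_n^*+O(\bar\tau^{l+1}+n^{-\beta}).$$

Next, $|W'|_n^2\le Cnmd\cdot d^{2\beta}\le Cnh\delta^2\to0$. By (4.1), we also have $|f_{j,t}-f_0-s_jv_h-tu_n|_n\to0$. Set
$$\bar p_l(t)=\sum_jb_j\,\partial^lp_t(f_0+s_jv_h+tu_n).$$
By (4.2) and (4.3), uniformly over $|t|\le M$ with $r_t\notin\mathcal A_n$,
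$$|\bar p_0(t)-(1-\alpha)|\le e_n^*+o(1),\qquad|\bar p_l(t)|\le Ce_n^*\rho_n^{-l}+o(1),\quad l=1,2.\tag{4.5}$$

*Step 4: the power function is not flat.* Let $\mathbb Q=\sum_jb_j\mathbb P_{f_0+s_jv_h}$. By convexity, its Kullback–Leibler divergence from $\mathbb P_{f_0}$ is at most $\sum_jb_js_j^2|v_h|_n^2\le Cmd^2nh\le C$. Hence $\mathbb Q$ is contiguous to $\mathbb P_{f_0}$.

The supports of $u$ and $v_h$ are disjoint. So $Y=\sigma^{-2}\sum_iu_n(t_i)(y_i-f_0(t_i))$ has law $\mathcal N(0,|u_n|_n^2)$ under $\mathbb Q$, and
$$\bar p_l(t)=\mathbb E_{\mathbb Q}\big[\mathbb 1\{r_t\in\mathcal C_n\}\,\mathcal L^{(l)}(t)\big],\qquad\mathcal L(t)=\exp\big(tY-t^2|u_n|_n^2/2\big).$$

In case (i), $T=\sqrt n(U_n-r_0)$ is tight under $\mathbb Q$. Choose $M$ with $\mathbb Q(|T|\le M-1)\ge3/4$ for large $n$. Let $\chi\ge0$ be a smooth function supported in $[-M,M]$ and equal to one on $[1-M,M-1]$. Integrating by parts on $(-\infty,T]$ gives
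$$\mathbb E_{\mathbb Q}[\chi(T)\mathcal L(T)]=\int\chi\,\bar p_1+\int\chi'\,\bar p_0.$$
The left side is at least some $c>0$, because $|T|\le M-1$ and $|Y|\le C$ with probability at least $1/2$. By (4.5) and $\int\chi'=0$, the right side is at most $Ce_n^*/\rho_n+o(1)$. This proves (i).

In case (ii), let $z=\Phi^{-1}(1-\alpha/2)$ and let $t$ tend to $0$ with $n$, keeping $r_t\notin\mathcal A_n$. Then $\mathbb 1\{r_t\in\mathcal C_n\}-\mathbb 1\{|Z_n(f_0)|\le zC_{f_0}\}$ tends to zero in probability under $\mathbb P_{f_0}$, hence under $\mathbb Q$. Also, $\mathcal L''(0)$ is bounded in $L^2(\mathbb Q)$ and $\mathcal L''(t)-\mathcal L''(0)\to0$ there. Therefore
$$\bar p_2(t)=\sum_jb_j\,\frac{\mathrm d^2}{\mathrm dx^2}\Big|_{x=0}\mathbb P_{f_0+s_jv_h+xu_n}\big(|Z_n(f_0)|\le zC_{f_0}\big)+o(1).$$
Under these laws $Z_n(f_0)$ is Gaussian, with variance $C_{f_0}^2+o(1)$ and with a mean that is affine in $x$. The slope tends to $\eta\int u/\lambda=1$ and the intercept is $O(\sqrt n\,h^{\beta+1})=o(1)$. So $\bar p_2(t)\to-2z\Phi'(z)/C_{f_0}^2\ne0$, and (4.5) proves (ii). □

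### 4.3. Proof of Corollary 2.2

For an integer $M$, let $O_M$ be the interior of the set of $f\in\mathcal R_\beta$ such that $e_n(f)>M\epsilon_n$ for some $n\ge M$. Any open ball in $\mathcal R_\beta$ contains a $C^\infty$ function $f_0$. If $L$ is small, it also contains all the $C^\infty$ members of the corresponding class $\mathcal F$.

By Section 4.2, for large $n$ one of these members satisfies $e_n(f)>M\epsilon_n$ and $r(f)\notin\mathcal A_n$. The map $e_n$ is continuous at this $f$: indeed $r(\cdot)$ is continuous, $f\mapsto\mathbb P_f$ is continuous in total variation, and $r(f)$ is not an atom. So $O_M$ is dense, and Baire's theorem applies to $\bigcap_MO_M$. □

### 4.4. Proof of Theorem 2.3

We work conditionally on a pilot sample that satisfies (3.1). All the bounds below are uniform in this sample. In particular $|\hat r-r(f)|\le\delta/2$.

*The weights.* On $[\hat r-\delta,\hat r+\delta]$ we have $|\Lambda_l|\le C$ and $|\Lambda_l'|\le C/\delta$. By Lemma 4.1(c), the interpolant $\sum_l\Lambda_l\Gamma_f(\hat r_l)$ is within $C\delta^{\beta+1}$ of $\Gamma_f$ there, and its derivative is within $C\delta^\beta$ of $\Gamma_f'$. Lemma 4.3 gives $|a_{il}|\le C$ and
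$$\mathbb EB_l-H_f(\hat\mu,\hat r_l)=O(n^{-3\beta/4})=o(\delta^{\beta+1}).\tag{4.6}$$
It also gives $a_{il}=a_i^f+o(1)$ when $i\notin S_0$ and $t_i\notin\mathcal Z$, that is, for all but $o(n)$ indices. Since $\sum_l\Lambda_l=1$ and $n\varsigma^2\to0$, we get, uniformly in $r\in[\hat r-\delta,\hat r+\delta]$,
$$\frac1n\sum_i(a_i(r)-a_i^f)^2\to0,\qquad\hat v(r)=\lambda_f^2C_f^2+o(1)\ge c,\qquad|\hat v'(r)|\le C/\delta.\tag{4.7}$$

*The law of the pivot.* Take $r=r(f)$ and write
$$\sqrt n\,\hat\Gamma(r)=\frac1{\sqrt n}\sum_ia_i(r)\varepsilon_i+\sqrt n\sum_l\Lambda_l(r)\,\mathbb EB_l+\sum_l\sqrt n\,\varsigma\Lambda_l(r)V_l.$$
The first sum and the $V_l$'s are mutually independent. By the Berry–Esseen theorem, replacing the first sum with a Gaussian variable of the same variance changes the distribution function by $O(n^{-1/2})$. There is no change if the errors are Gaussian.

After this replacement, the distribution function is the expectation of a smooth function of the $V_l$'s. We replace them one at a time with $\theta_l+N_l$, where the $N_l$'s are independent standard Gaussian variables and $\varsigma\theta_l=q^{-1}\sum_\nu\mathbb E\hat\Delta_{l,\nu}$. By (3.2), Lemma 4.4 applies with $a=\sqrt n\,\varsigma\Lambda_l(r)$ and
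$$\epsilon\le Ch^{1/8},\qquad|a|\le Ch^{1/5},\qquad|a|\vartheta\le C(\rho_n+\omega_n).$$
Since $h^{q/5}\le n^{-\beta}$, the total change is $O(\rho_n^2+\omega_n)$.

The resulting variable is Gaussian. By (3.2), (4.6) and $\Gamma_f(r)=0$, its mean is
$$\sqrt n\sum_l\Lambda_l(r)\Gamma_f(\hat r_l)+O(\rho_n+\omega_n)=O(\rho_n+\omega_n).$$
Its variance is $\hat v(r)$ with $\sigma$ in place of $\hat\sigma$, which is $\hat v(r)+O(\omega_n)$. There thus exists $b=O(\rho_n+\omega_n)$, not depending on $z$, such that
$$\mathbb P\big(\sqrt n\,\hat\Gamma(r(f))\le z\sqrt{\hat v(r(f))}\big)=\Phi(z-b)+O(\rho_n^2+\omega_n).\tag{4.8}$$
The same holds with a strict inequality.

*Inversion.* With probability $1-O(n^{-\beta})$ we have $|B_l-\mathbb EB_l|\le n^{-1/2}\log n$ for all $l$. Both $\varsigma V_l$ and $\Delta(\hat r_l)=O(w^2)$ are $o(n^{-1/2})$, and $n^{-1/2}\log n=o(\delta)$. So on this event, uniformly on $[\hat r-\delta,\hat r+\delta]$,
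$$\hat\Gamma=\Gamma_f+o(\delta),\qquad\hat\Gamma'=\lambda_f+o(1).$$
By (4.7), the function $\hat\Gamma-z\sqrt{\hat v/n}$ then has derivative $\lambda_f+o(1)$ and changes sign on this interval. Its unique zero is $U_n(z)$.

It follows that, on this event, $r(f)\le U_n(z)$ is equivalent to the inequality in (4.8), and likewise for strict inequalities. This gives (2.2). It also gives (2.3), because
$$\Phi(z-b)-\Phi(-z-b)=2\Phi(z)-1+O(b^2).$$
Finally, (4.6) and (4.7) show that $\sqrt n\,\hat\Gamma(r(f))=-\lambda_fZ_n(f)+o_{\mathbb P}(1)$, and the mean value theorem gives (2.1). □

### 4.5. Proof of Proposition 3.1

*The pilot estimators.* Let $F(t)=\int_0^tf$. We use sub-Gaussian tail bounds, Lemma 4.3 for the equi-spaced pilot design, and a union bound. With probability $1-O(n^{-\beta})$ they give
$$\|\tilde F-F\|_\infty\le Cn^{-1/2}\log^{3/2}n,\qquad\|\tilde f-f\|_\infty\le Ch^\beta\log n.$$
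Since $\Gamma_f$ increases at rate at least $2\inf f$, we have $|\hat r-r(f)|\le C\|\tilde F-F\|_\infty$, as in [4, Lem. 5.3]. Next, $|g_{f,\hat r}(\hat\mu)|\le4\|\tilde f-f\|_\infty+C/n$, so Lemma 4.1 gives the bound on $\hat\mu$. Bernstein's inequality gives $|\hat\sigma^2-\sigma^2|\le Cn^{-1/2}\log^{3/2}n$. This proves (3.1).

We now condition on the pilot sample, fix $r=\hat r_l$ and write $g=g_{f,r}$. The zero of $g$ is within $w/2$ of $\hat\mu$ and $g$ is decreasing. Hence
$$\Delta(r)=\int_{\hat\mu}^{\mu_f(r)}g=\int_{|\mu-\hat\mu|\le w}(\bar g(\mu))_+\,\mathrm d\mu,\qquad\bar g(\mu)=\operatorname{sgn}(\mu-\hat\mu)\,g(\mu).$$
All the integrals in $\mu$ below are over this window, on which $|g|\le Cw$.

We have $\psi_1''=K$, the Fourier transform of $K$ is supported in $[-1,1]$, and $\psi_1'$ is bounded on $\mathbb R$. Therefore $\psi$ is Lipschitz on $\mathbb R$ uniformly in $n$, and for complex $x$,
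$$|\psi(x)|\le C(\delta/\kappa+|x|)\,e^{\kappa|\operatorname{Im}x|/\delta},\qquad|\psi^{(j)}(x)|\le C\delta^{1-j}e^{\kappa|\operatorname{Im}x|/\delta},\quad j=2,3.\tag{4.9}$$

*The error due to smoothing the positive part.* The function
$$\chi(x)=\psi_1(x)-x_+=\int_{|x|}^\infty(y-|x|)K(y)\,\mathrm dy$$
is even and rapidly decreasing. All its moments vanish, since for even $j$ the moment of order $j$ is a multiple of $\int y^{j+2}K(y)\,\mathrm dy=0$. A change of variables gives
$$\int\psi(\bar g(\mu))\,\mathrm d\mu-\Delta(r)=\Big(\frac\delta\kappa\Big)^2\int\chi(x)\,\big|(g^{-1})'(\delta x/\kappa)\big|\,\mathrm dx.$$
The last integral is over an interval that contains $[-c\kappa h^{-\gamma},c\kappa h^{-\gamma}]$. Now $|(g^{-1})'(y)|$ is a polynomial with bounded coefficients plus $O(|y|^{\beta-1})$; for $\beta=1$ we take the zero polynomial. By the properties of $\chi$, the polynomial contributes less than any power of $h$. Hence
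$$\int\psi(\bar g(\mu))\,\mathrm d\mu=\Delta(r)+O(\delta^{\beta+1}).\tag{4.10}$$

*The error due to extrapolation.* Let $R=2^{\beta'}$, where
$$\beta'=\frac{\beta(\beta-1)+4\gamma}{\beta-1+5\gamma}\in(0,\beta).$$
For $x=f$, Lemma 4.3 gives $|g_j-\bar g(\mu)|\le Ch^\beta2^{-j\beta}$. So for $|\zeta|\le R$,
$$|G_\mu(\zeta;f)|\le Cw,\qquad|\operatorname{Im}G_\mu(\zeta;f)|\le Ch^\beta=C\delta\log n,\tag{4.11}$$
where $C$ does not depend on $\kappa$. By (4.9), if $\kappa$ is small then $|\psi(G_\mu(\zeta;f))|\le Cwh^{-\gamma}$ on this disc.

By Cauchy's inequality, $\mathcal T[\psi(G_\mu(\cdot;f))]$ is thus within $Cwh^{-\gamma}R^{-D}$ of the value at $\zeta=1$. This value is $\psi(g_D)=\psi(\bar g(\mu))+O(h^\beta2^{-D\beta})$. Since $R^{-D}\asymp h^{\beta(\beta-1)+4\gamma}$,
$$\int\big|\mathcal T[\psi(G_\mu(\cdot;f))]-\psi(\bar g(\mu))\big|\,\mathrm d\mu\le Cw^2h^{-\gamma}R^{-D}+Cwh^\beta2^{-D\beta}\le Ch^{\beta(\beta+1)+\gamma},\tag{4.12}$$
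which is $o(\delta^{\beta+1})$.

*The size of the estimator.* We now use the smaller circle $|\zeta|=1/2$ and the formula
$$\mathcal T\varphi=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1/2}\varphi(\zeta)\sum_{j=0}^D\zeta^{-j-1}\,\mathrm d\zeta,\tag{4.13}$$
whose kernel is $O(2^D)$. On this circle, write $G_\mu(\zeta;x)=\sum_ic_ix_i$. The coefficient of $g_j$ in $G_\mu$ is $O(2^{-j})$. By Lemma 4.3, $g_j$ has weights $O(2^j/(nh))$ on $O(nh2^{-j})$ points. Therefore
$$\sum_i|c_i|^2\le\frac C{nh}=C\delta^2\log n,\qquad\max_i|c_i|\le\frac{C(D+1)}{nh}\le Ch^{2\beta}.\tag{4.14}$$

Let $\xi_i=\varepsilon_i+\mathrm i\hat\sigma\varepsilon_i'$ and $Y_i=G_\mu(\zeta;f)+\sum_{i'\le i}c_{i'}\xi_{i'}$. Then $Y_n=G_\mu(\zeta;y+\mathrm i\hat\sigma\varepsilon')$. By $\mathcal E$, (4.11) and (4.14), for all $0\le i\le n$,
$$\big\|\exp(\kappa|\operatorname{Im}Y_i|/\delta)\big\|_{L^{8q}}\le2n^{C\kappa+Cq\kappa^2}\le2h^{-\gamma},\tag{4.15}$$
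provided $\kappa$ is small. This fixes $\kappa$. Also $\|Y_n\|_{L^{8q}}\le Cw$, so (4.9) gives $\|\psi(Y_n)\|_{L^{4q}}\le Cwh^{-\gamma}$. By (4.13) and Minkowski's inequality,
$$\|\hat\Delta_{l,\nu}\|_{L^{4q}}\le Cw^2h^{-\gamma}2^D\le Ch^{\beta+1-8\gamma}\le Ch^{1/8}\varsigma.$$
This is the second part of (3.2).

*The bias due to the noise.* If the errors are Gaussian and $\hat\sigma=\sigma$, the law of $Y_n-Y_0$ is invariant under rotations of $\mathbb C$. The mean value property then gives $\mathbb E\psi(Y_n)=\psi(Y_0)$.

In the general case we use Lindeberg's method and expand each $\psi(Y_i)$ to second order around $Y_{i-1}$. Here $\xi_i$ is independent of $Y_{i-1}$, with $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^2=\sigma^2-\hat\sigma^2$. Moreover $\mathbb E\big[|\xi_i|^3e^{\kappa|c_i\xi_i|/\delta}\big]\le C$, since $|c_i|/\delta\to0$. So (3.1), (4.9), (4.14) and (4.15) give
$$|\mathbb E\psi(Y_n)-\psi(Y_0)|\le Ch^{-\gamma}\sum_i\Big(\frac{|c_i|^2\,|\sigma^2-\hat\sigma^2|}\delta+\frac{|c_i|^3}{\delta^2}\Big)\le Ch^{2\beta-2\gamma}.$$
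By (4.13), the noise thus changes the mean of $\hat\Delta_{l,\nu}$ by at most
$$Cw\,2^Dh^{2\beta-2\gamma}\le Ch^{2\beta+1-8\gamma}\le Cn^{-1+3\gamma}=C\omega_n/\sqrt n.$$
Together with (4.10) and (4.12), this proves the first part of (3.2). □
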